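# Blind Detection of Graph Filters via Correlation Profile: Optimal Sampling Complexity and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many graph signals are needed to decide a property of a network process when the graph is unknown? For well conditioned stationary Gaussian signals on $N$ nodes, we answer this for every graph and every property, at all sample sizes up to $c\log N$, the order at which sparse graphs become learnable. The answer depends only on the *correlation profile*, the unlabeled histogram of pairwise correlations. Let two hypotheses be at distance $\Delta$ in an explicit metric on profiles. If $\Delta^{-2}\le c\log N$, then $\Theta(\Delta^{-2})$ samples are necessary and sufficient. Otherwise $\Omega(\log N)$ samples are necessary. The optimal detector uses only the signs of the signals. As an application, the whole frequency response of a polynomial filter on an unknown regular graph with few short cycles can be identified to accuracy $\epsilon$ from $\Theta(\epsilon^{-2})$ samples, independently of $N$, although no constant fraction of the edges can be found. We also treat sparse stochastic block models, and show that detecting $\epsilon N$ antagonistic ties takes $\Theta(\log(1/\epsilon))$ samples.

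## I. Introduction

Many methods in graph signal processing assume that the data come from a low pass graph filter. When the graph is known, this can be checked by spectral estimation [1]. In topology learning, however, the assumption is needed before the graph is available.

Zhang, He and Wai [2] therefore asked whether the low pass property can be detected *blindly*, as a first step towards identifying network dynamics without the topology. Their detectors look for positivity or cluster structure in the leading eigenvectors of the sample covariance; see [3] for partial observations. The guarantees need a prescribed cluster structure, an eigengap and, for several clusters, an assumption on the bulk eigenvectors. For a well conditioned covariance they call for at least order $N^2$ samples, whereas a sparse graph can often be learned outright from $O(\log N)$. This leaves a basic question open: *what can be learned about the dynamics before the graph can be learned, and from how many samples?*

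Our idea is to view $M$ signals as a cloud of $N$ unlabeled points in $\mathbb R^M$, one per node. The fluctuations of this cloud measure the moments of the histogram of correlations. We prove that for $M\le c\log N$ they reveal nothing else. The contributions are as follows.

- We give a single blind detector for arbitrary composite hypotheses. It needs no cluster structure, eigengap or degree bound (Theorem 1).
- We prove a matching converse in total variation (Theorem 2). This determines, up to constants, the sampling complexity of every blind detection problem below $c\log N$ (Theorem 3).
- We show that a number of samples independent of $N$ identifies the entire frequency response on regular tree-like graphs and on sparse block models (Theorems 4 and 5). On a ring this is impossible. We also find the optimal order for detecting antagonistic ties (Theorem 6).

The closest converse results concern the broken sample problem of Bai and Hsing [4], whose sharp thresholds were obtained by Jiao, Wu and Xu [5]. There the hidden structure is a matching, the null hypothesis is independence, and the lower bound is a second moment calculation. Han and Niles-Weed [6] treat shuffled independent observations. In our problem both hypotheses are dependent, on arbitrary graphs. Efron [7] observed that moments of the correlations govern the variance of a histogram of Gaussian scores, and our statistics are the multi-overlaps of spin glass theory [8]. The converse borrows three devices: the blanket from shuffled privacy [9], the likelihood encoder [10], and the passage from a Wasserstein to a total variation limit theorem for counts [11].

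Sec. II states the problem, Sec. III derives the detector and Sec. IV analyzes it. Sec. V gives the applications. The longer proofs are in the Appendix.

## II. Problem Statement

Let $G$ be an undirected graph on $[N]$ whose adjacency matrix $A$ may be weighted and signed. Let $D$ be diagonal with $D_{ii}=\sum_j|A_{ij}|$, and put $S=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. The normalized Laplacian is $I-S$, so low frequencies correspond to eigenvalues of $S$ near $1$. For a filter $h(x)=\sum_t h_tx^t$ we observe
$$y_m=\Gamma\big(h(S)x_m+w_m\big),\qquad m=1,\dots,M,\tag{1}$$
where the $x_m\sim\mathcal N(0,I)$ and $w_m\sim\mathcal N(0,\sigma^2I)$ are independent. The positive diagonal matrix $\Gamma$ holds unknown sensor gains. The case $\Gamma=I$ is the model of [2] with Gaussian inputs and no random delays.

Write $g=h^2+\sigma^2=\sum_tg_tx^t$ for the power spectrum and $R$ for the correlation matrix of $y_m$. Let $|R|$ be the entrywise absolute value and $\|\cdot\|$ the spectral norm. Fix $\kappa\ge2$.

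**H1.** $R$ belongs to the class $\mathcal R_\kappa$ of correlation matrices with
$$R\succeq\kappa^{-1}I,\qquad \big\||R|\big\|\le\kappa.\tag{2}$$

A condition on the filter alone guarantees H1.

**Proposition 1.** *If $0<\sum_t|g_t|\le\kappa\min_{[-1,1]}g$, then H1 holds for every graph.*

*Proof.* We have $\||S|\|\le1$. The eigenvalues and diagonal entries of $g(S)$ lie between $\min g$ and $\sum_t|g_t|$, and $|g(S)|\le\sum_t|g_t||S|^t$ entrywise. ∎

### A. Blind Detection Problem

Arrange the signals as the columns of an $N\times M$ matrix. A detector that knows neither the node labels nor the gains should not depend on them.

**Definition 1.** A procedure is *blind* if its output is unchanged when the rows of the data are permuted or multiplied by positive numbers.

**Problem 1.** Given nonempty classes $\mathcal T_0,\mathcal T_1\subset\mathcal R_\kappa$, find the least number of samples $M^\star$ for which some blind detector decides between them with error probability at most $1/3$ under every $R\in\mathcal T_0\cup\mathcal T_1$.

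For example, the classes may arise from low pass and non low pass filters, with the graph ranging over any family. Below, $c,C>0$ are constants that depend only on $\kappa$ unless stated otherwise.

## III. Detection via the Correlation Profile

**Definition 2.** The *correlation profile* of $R$ and its moments $s(R)=(s_k(R))_{k\ge1}$ are
$$\nu_R=\frac1N\sum_{i\ne j}\delta_{R_{ij}},\qquad s_k(R)=\frac1N\sum_{i\ne j}(R_{ij})^k.\tag{3}$$
The *profile distance* between two sequences is
$$\Delta(s,s')=\sup_{k\ge1}\frac{|s_k-s'_k|^{1/k}}{\sqrt k}.\tag{4}$$
We abbreviate $\Delta(s(R),s(R'))$ to $\Delta(R,R')$.

This is a metric on bounded sequences, because $x^{1/k}$ is subadditive. Under H1, $|s_k(R)|\le\kappa$. The distance is sensitive to rare strong correlations: for $0<\theta\le1/2$,
$$\sup_{k\ge1}\ \theta^{1/k}/\sqrt k\asymp1/\sqrt{\log(1/\theta)}.\tag{5}$$

To estimate the profile, let $\varepsilon_{im}$ be the sign of signal $m$ at node $i$. For $J\subseteq[M]$ define
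$$Q_J=N^{-1/2}\sum_{i}\prod_{m\in J}\varepsilon_{im}.$$
The arcsine law and the independence of the samples give, for $|J|=k$,
$$\mathbb EQ_J^2=1+t_k,\qquad t_k=\frac1N\sum_{i\ne j}\Big(\frac2\pi\arcsin R_{ij}\Big)^k.$$
Thus $M$ samples supply $\binom Mk$ measurements of $t_k$, and these turn out to be nearly uncorrelated. To return to $s_k$, expand $\sin^k(\pi u/2)=\sum_{j\ge k}\mathsf a_{kj}u^j$.

**Algorithm 1** (Profile detector).

1. Compute $Q_J$ for all $J\subseteq[M]$.
2. Set $\hat t_k=\binom Mk^{-1}\sum_{|J|=k}Q_J^2-1$ for $1\le k\le M$, and $\hat t_k=0$ for $k>M$.
3. Let $\hat s_k$ be $\sum_{j\ge k}\mathsf a_{kj}\hat t_j$, clipped to $[-\kappa,\kappa]$.
4. Output the class $\mathcal T_i$ that minimizes $\inf_{R\in\mathcal T_i}\Delta(\hat s,s(R))$.

Step 1 is a Walsh–Hadamard transform of the counts of sign patterns, and costs $O(NM+M2^M)$ operations. The cost of step 4 depends on the classes.

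## IV. Finite-Sample Performance Analysis

The first result shows that the profile is estimated at a rate that does not involve $N$.

**Theorem 1.** *Assume H1 and $2^M\le N$. For every $\lambda>1$, with probability at least $1-(\lambda^2-1)^{-1}$,*
$$\Delta(\hat s,s(R))\le C\lambda/\sqrt M.\tag{6}$$

The proof is in Appendix B.

For the converse, let $Y$ have $M$ independent $\mathcal N(0,R)$ columns, and let $\mathbb P_R$ be the law of the unordered collection of its rows. By Definition 1, a blind procedure depends on the data only through this collection.

**Theorem 2.** *For all $N,M\ge1$ and all $R,R'\in\mathcal R_\kappa$,*
$$\mathrm{TV}(\mathbb P_R,\mathbb P_{R'})\le C\sqrt M\,\Delta(R,R')+e^{CM}N^{-c}.\tag{7}$$

The proof is in Appendix C. In particular, two networks with the same profile cannot be told apart until $M$ is of order $\log N$. This holds even if one is an expander and the other is a union of small cliques.

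Together the two bounds give the main result.

**Theorem 3.** *Let $\Delta=\inf\{\Delta(R,R'):R\in\mathcal T_0,\ R'\in\mathcal T_1\}$. Then*
$$M^\star\ge c\min\{\Delta^{-2},\log N\}.$$
*If $\Delta^{-2}\le c\log N$, then $M^\star\le C\Delta^{-2}$, and Algorithm 1 attains this bound.*

*Proof.* A detector with errors at most $1/3$ forces $\mathrm{TV}(\mathbb P_R,\mathbb P_{R'})\ge1/3$ for every pair $R\in\mathcal T_0$, $R'\in\mathcal T_1$. So (7) gives the lower bound, which is trivial for bounded $N$. For the upper bound take $\lambda=2$ in (6), and let $M$ be the least integer that makes its right side smaller than $\Delta/2$. Since $\Delta\le2\kappa$, we have $M\le C\Delta^{-2}$, and $2^M\le N$ when $c$ is small. By the triangle inequality, step 4 is correct on the event (6). ∎

For instance, a perfect matching with correlation $\rho$ is at distance $|\rho|$ from $R=I$. This gives the threshold $M\rho^2\asymp1$, in agreement with the Gaussian broken sample problem [5].

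**Remark 1.** Blind procedures ignore differences between node variances, which can carry information when the sensors are calibrated. If all variances equal one and the classes are closed under relabeling, symmetrization shows that the lower bound holds for *all* tests.

## V. Application Examples

### A. Identifying the Frequency Response

The gains hide the scale of $g$, so we normalize $g(0)=1$. Fix $T\ge2$. Let $\mathcal G$ be the compact set of such polynomials of degree at most $T$ that satisfy the condition of Proposition 1. Write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$.

**Theorem 4.** *Fix $d\ge3$. Let $G$ be an unknown unweighted $d$-regular graph in which all but $\theta N$ nodes have an acyclic ball of radius $2T$. If $2^M\le\min\{N,1/\theta\}$, there is a blind estimator $\hat g$ such that, for every $g\in\mathcal G$ and $\lambda>1$,*
$$\Pr\big(\|\hat g-g\|_\infty>C\lambda/\sqrt M\big)\le(\lambda^2-1)^{-1}.$$
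*If $M\le c\log N$, every blind estimator has error at least $c/\sqrt M$ with probability at least $1/3$ for some $g\in\mathcal G$. The constants depend only on $d,T,\kappa$.*

The proof is in Appendix D. The graph may have any number of communities.

Now fix a pass band $[x_1,1]$ and a stop band $[-1,x_2]$, with $x_2<x_1$. Consider the margin $\min_{[x_1,1]}g-\max_{[-1,x_2]}g$. For small $\epsilon$, and for $N$ and $1/\theta$ large in terms of $\epsilon$, deciding whether the margin is at least $\epsilon$ or at most $0$ takes $\Theta(\epsilon^{-2})$ samples. The lower bound uses the pair of filters in Appendix D. If the pass band contains the $K$ largest eigenvalues of $S$ and the stop band contains the others, a positive margin certifies the $K$ low pass property of [2].

Regularity is not essential.

**Theorem 5.** *There is a countable set $\mathcal D\subset(0,\infty)$ with the following property. Let $G$ be a stochastic block model with $K$ equal blocks and edge probabilities $p+r$ within blocks and $r$ between them. Suppose $K,Np,Nr$ are fixed, and the mean degree $d=N(r+p/K)>0$ is known and not in $\mathcal D$. For every $\epsilon>0$ there are an integer $M$, independent of $N$, and a blind estimator with*
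$$\limsup_{N\to\infty}\ \sup_{g\in\mathcal G}\Pr\big(\|\hat g-g\|_\infty>\epsilon\big)\le\epsilon.$$

The proof is in Appendix E. The communities need not be detectable.

**Remark 2.** These estimators succeed while the topology remains hidden. Relabel a graph of bounded degree uniformly at random. The mutual information between the labeling and $Y$ is at most $-\frac M2\log\det R\le\frac12MN\log\kappa$. A bounded degree guess made without data contains $\Omega(N)$ true edges with probability $e^{-\Omega(N\log N)}$, by a union bound over matchings of linear size. By Fano's inequality, recovering a constant fraction of the edges from $Y$ needs $M=\Omega(\log N)$.

### B. An Obstruction on the Ring

Theorem 4 fails for $d=2$. On a ring with $N\ge7$ nodes, consider
$$g(x)=1+0.2x+0.04(2x^2-1),\qquad \tilde g(x)=1+0.04x+0.2(2x^2-1).$$
The first spectrum is increasing, hence low pass, while the second is band stop. The correlations at distances $1$ and $2$ are $(0.1,0.02)$ and $(0.02,0.1)$ respectively, and all others vanish. The profiles coincide, so $M^\star\ge c\log N$.

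Conversely, $O(\log N)$ samples identify all the correlations, by Hoeffding's inequality for the signs. A pair with correlation $0.02$ has a common neighbor at correlation $0.1$ under $g$, but not under $\tilde g$. Hence $M^\star=\Theta(\log N)$, and the term $\log N$ in Theorem 3 cannot be improved.

### C. Detecting Signed Opinion Dynamics

Take $h(S)=(I-\alpha S)^{-1}$ with $0<\alpha<1$, a symmetrically normalized form of the opinion model in [2]. Consider all graphs with edge weights $\pm1$, degrees at most $d$ and girth at least $\ell_0$, where
$$\sum_{t\ge\ell_0-1}(t+1)\alpha^t\le\alpha/d.\tag{8}$$
For any $\alpha$ this holds with a constant $\ell_0$. For $\alpha\le1/(5d)$ it holds with $\ell_0=3$, which is no restriction.

**Theorem 6.** *Let $1/N\le\epsilon\le1/4$. Blindly distinguishing graphs with no negative edge from graphs with at least $\epsilon N$ negative edges has $M^\star=\Theta(\log(1/\epsilon))$. The constants depend only on $d,\alpha,\sigma$.*

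The proof is in Appendix F.

## VI. Conclusions

Below $c\log N$ samples, blind inference has access to the correlation profile and to nothing else. A single metric therefore gives the sampling complexity of every detection problem in this range. The profile determines the frequency response on regular trees of degree at least three, but not on the ring.

The results assume Gaussian signals and H1, and they do not cover the random delays of [2]. Theorem 5 gives no rate, and we do not know whether its exceptional set is needed.

## Appendix

### A. Useful Lemmas

Let $\gamma=\mathcal N(0,I_M)$. Norms $\|\cdot\|_r$ of functions refer to $\gamma$ or $\gamma\otimes\gamma$, and $\hat\phi(\alpha)$, $\alpha\in\mathbb N^M$, are orthonormal Hermite coefficients. For a correlation matrix $B$, a *$B$-field* is an $N\times M$ matrix $Z$ with independent $\mathcal N(0,B)$ columns. Its rows $Z_i$ have law $\gamma$, and $\nabla_i$ denotes the gradient in row $i$. We use four standard Gaussian facts [12], [13].

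**(G1) Mehler's formula.** For $0<\rho<1$ let $U_\rho$ be the channel $z\mapsto\mathcal N(\rho z,(1-\rho^2)I_M)$. As an operator it multiplies $\hat\phi(\alpha)$ by $\rho^{|\alpha|}$. Its density with respect to $\gamma$ is symmetric and satisfies
$$u_\rho(z,y)\le(1-\rho^2)^{-M/2}\min\big\{e^{|z|^2/2},\ e^{\rho(|z|^2+|y|^2)/(2+2\rho)}\big\}.\tag{9}$$
For a $B$-field,
$$\mathrm{Cov}(\phi(Z_i),\psi(Z_j))=\sum_{\alpha\ne0}(B_{ij})^{|\alpha|}\hat\phi(\alpha)\hat\psi(\alpha).\tag{10}$$
In particular,
$$\mathrm{Var}\sum_{i\in I}\phi(Z_i)\le\big\||B|\big\|\,|I|\,\mathrm{Var}_\gamma\phi.\tag{11}$$

**(G2) Interpolation.** If $Z^t$ is a $B^t$-field and $f$ is smooth with bounded derivatives, then
$$\tfrac d{dt}\mathbb Ef(Z^t)=\tfrac12\sum_{i,j}\dot B^t_{ij}\,\mathbb E\,\nabla_i\cdot\nabla_jf(Z^t).$$

**(G3) Covariance identity.** If $X,\tilde X$ are independent $\mathcal N(0,\Sigma)$ vectors and $f_1,f_2$ are smooth and Lipschitz, then
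$$\mathrm{Cov}(f_1(X),f_2(X))=\int_0^1\mathbb E\big\langle\nabla f_1(tX+\sqrt{1-t^2}\tilde X),\Sigma\nabla f_2(X)\big\rangle dt.$$
This implies the Poincaré inequality $\mathrm{Var}f(X)\le\|\Sigma\|\,\mathbb E|\nabla f(X)|^2$.

**(G4) Maximal correlation.** The correlation between functions of two jointly Gaussian vectors is at most, in absolute value, their largest canonical correlation.

Define $a,b\in(0,1)$ by $a^2=1-1/(2\kappa)$ and $b^4=a$. For $R\in\mathcal R_\kappa$, the matrix $B=I+a^{-2}(R-I)$ lies in $\mathcal R_{2\kappa}$. Hence
$$Y=aZ+\sqrt{1-a^2}\,W,\tag{12}$$
where $Z$ is a $B$-field and $W$ is an independent standard Gaussian matrix.

Call $F:\mathbb R^{N\times M}\to[0,1]$ *symmetric* if it is measurable and invariant under row permutations. The first lemma says that a row has little influence when many other rows are near it.

**Lemma 1.** *Let $F$ be symmetric and $f(z)=\mathbb EF(az+\sqrt{1-a^2}W)$. Partition $\mathbb R^M$ into unit lattice cubes, and let $n_i\ge1$ be the number of rows of $z$ in the cube containing $z_i$. For $i\ne j$,*
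$$|\nabla_i\cdot\nabla_jf(z)|\le e^{CM}(n_in_j)^{-1/2}.$$

*Proof.* Let $\varphi_k$ be the Lebesgue density of $\mathcal N(az_k,(1-a^2)I)$ and $\dot\varphi_k$ its gradient in $z_k$. Take independent rows $Y_k\sim\varphi_k$. Choose disjoint sets $I_1\ni i$ and $I_2\ni j$ of rows in the cubes of $z_i$ and $z_j$, with $|I_1|\ge n_i/3$ and $|I_2|\ge n_j/3$. Put
$$\xi_i=\frac{\dot\varphi_i(Y_i)}{\varphi_i(Y_i)},\qquad \xi_k=\frac{\dot\varphi_i(Y_k)\,\varphi_k(Y_i)}{\varphi_k(Y_k)\,\varphi_i(Y_i)}\quad(k\in I_1\setminus\{i\}).$$
Define $\zeta_l$, $l\in I_2$, in the same way with $j$ in place of $i$. Exchanging the integration variables $y_i\leftrightarrow y_k$ and $y_j\leftrightarrow y_l$ shows that
$$\nabla_i\cdot\nabla_jf(z)=\mathbb E[F(Y)\,\xi_k\cdot\zeta_l]\qquad\text{for all }k\in I_1,\ l\in I_2.$$
For $k\ne i$, the vector $\xi_k$ has mean zero given all rows other than $Y_k$, and no other $\xi_{k'}$ involves $Y_k$. So the $\xi_k$ are orthogonal. Since $|z_i-z_k|^2\le M$, a Gaussian integral gives $\mathbb E|\xi_k|^2\le e^{CM}$. The same holds for the $\zeta_l$. Average over $k,l$ and apply Cauchy–Schwarz. ∎

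The second lemma approximates a Gaussian channel through a finite alphabet while preserving $\gamma$ exactly.

**Lemma 2.** *For each integer $L\ge2$ there are functions $q_1,\dots,q_L\ge L^{-2}$ on $\mathbb R^M$ with sum one such that, with $p_\ell=\int q_\ell\,d\gamma$ and $\Lambda(z,z')=\sum_\ell q_\ell(z)q_\ell(z')/p_\ell$,*
$$\|\Lambda-u_{b^2}\|_1\le e^{CM}L^{-1/2}.$$

*Proof.* Draw $x_1,\dots,x_L$ independently from $\gamma$ and set $\tilde q_\ell=u_b(\cdot,x_\ell)/L$, so that $\|\tilde q_\ell\|_1=1/L$. The functions $w=\sum_\ell\tilde q_\ell$ and $\tilde\Lambda=L\sum_\ell\tilde q_\ell\otimes\tilde q_\ell$ are averages of $L$ independent terms, with means $1$ and $u_{b^2}$.

By (9), $\|u_b\|_2\le e^{CM}$ and $\int u_b(z,x)^4d\gamma(x)\le e^{CM}e^{3|z|^2/2}$. Therefore $\tilde\Lambda(z,z')$ has standard deviation at most $e^{CM}L^{-1/2}e^{3(|z|^2+|z'|^2)/8}$. Integrating, we find a realization with
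$$\|w-1\|_1+\|\tilde\Lambda-u_{b^2}\|_1\le e^{CM}L^{-1/2}.$$
Set $q_\ell=(1-1/L)\tilde q_\ell/w+L^{-2}$. Then $\sum_\ell\|q_\ell-\tilde q_\ell\|_1\le\|w-1\|_1+2/L$. The claim follows because $q\mapsto q\otimes q/\|q\|_1$ is $3$-Lipschitz in $L^1$. ∎

The channel with density $\Lambda$ encodes $z$ as the *letter* $\ell$ with probability $q_\ell(z)$. It then outputs a sample from $q_\ell\,d\gamma/p_\ell$.

### B. Proof of Theorem 1

Let $\mathsf e_{ij}$ and $\mathsf e_{ijpq}$ be the second and fourth mixed moments of the signs in one sample. Then $|\mathsf e_{ij}|\le|R_{ij}|$. By (G4) and H1,
$$|\mathsf e_{ijpq}-\mathsf e_{ij}\mathsf e_{pq}|\le\kappa\big(|R_{ip}|+|R_{iq}|+|R_{jp}|+|R_{jq}|\big).$$
Take $J\ne J'$ of size $k$, and let $r=|J\cap J'|<k$. Then
$$\mathrm{Cov}(Q_J^2,Q_{J'}^2)=\frac1{N^2}\sum_{i,j,p,q}(\mathsf e_{ij}\mathsf e_{pq})^{k-r}\big(\mathsf e_{ijpq}^r-(\mathsf e_{ij}\mathsf e_{pq})^r\big)\le\frac{4k\kappa}{N^2}\mathbf 1^\top|R|^3\mathbf 1\le\frac{4k\kappa^4}N.$$

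For $J=J'$ use (12). Given $Z$, the summands of $Q_J$ are independent and bounded by $N^{-1/2}$, so $\mathbb E(Q_J-\mathbb E[Q_J|Z])^4\le C$. Moreover,
$$\mathbb E[Q_J|Z]=N^{-1/2}\sum_i\prod_{m\in J}\chi(Z_{im}),$$
where $\chi$ is odd, $|\chi|\le1$ and $|\chi'|\le C$. This is a centered $C\sqrt k$-Lipschitz function of $Z$. Since $\|B\|\le2\kappa$, Gaussian concentration gives $\mathbb EQ_J^4\le Ck^2$. As $(M/k)^k\le\binom Mk\le N$, we obtain
$$\mathrm{Var}\,\hat t_k\le Ck^2\tbinom Mk^{-1}+Ck/N\le(Ck/M)^k\qquad(k\le M).$$

Put $\eta=C\lambda/\sqrt M$. By Chebyshev's inequality, outside an event of probability $\sum_{k\ge1}\lambda^{-2k}$ we have $|\hat t_j-t_j|\le(\eta\sqrt j)^j$ for all $j\le M$. The same bound holds for $j>M$, because $|t_j|\le\kappa$.

Expanding $\sin^k$ in exponentials gives $|\mathsf a_{kj}|\le(\pi k/2)^j/j!\le(5k/j)^j$. Also $s_k=\sum_{j\ge k}\mathsf a_{kj}t_j$. If $10\eta\sqrt k\le1$, then
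$$|\hat s_k-s_k|\le\sum_{j\ge k}(5k\eta/\sqrt j)^j\le2(5\eta\sqrt k)^k.$$
Otherwise, clipping gives $|\hat s_k-s_k|^{1/k}/\sqrt k\le2\kappa/\sqrt k\le20\kappa\eta$. This proves (6). ∎

### C. Proof of Theorem 2

Fix a symmetric $F$. We approximate $\mathbb EF(Y)$ by a Gaussian expectation, which we then compare for $R$ and $R'$. Let $I_0$ be the set of the last $N_0$ rows, and put $N_1=N-N_0$ and $\tau=N_0/N\le1/2$. The parameters $N_0$, $L$ and $\vartheta\in(0,1)$ are chosen at the end, with $\vartheta$ depending only on $\kappa$.

*1) Making the rows in $I_0$ independent.* Obtain $B^0$ from $B$ by setting to zero the off-diagonal entries in the rows and columns of $I_0$. The matrices $B^t=B^0+t(B-B^0)$, $0\le t\le1$, lie in $\mathcal R_{2\kappa}$. By (G2), Lemma 1 and Cauchy–Schwarz,
$$\Big|\frac d{dt}\mathbb Ef(Z^t)\Big|\le e^{CM}\,\mathbb E\sum_{i\in I_0}\sum_j\frac{|B_{ij}|}{\sqrt{n_in_j}}\le2\kappa e^{CM}\Big(\mathbb E\sum_{i\in I_0}\frac1{n_i}\Big)^{1/2}\Big(\mathbb E\sum_j\frac1{n_j}\Big)^{1/2}.$$
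For a cube $Q$, let $X_Q$ count the rows of $Z^t$ in $Q$, let $X_Q^0$ count those from $I_0$, and put $\mu_Q=N\gamma(Q)$. The sum $\sum_j1/n_j$ is the number of occupied cubes. Its mean is at most
$$\sum_Q\min\{1,\mu_Q\}\le N^\vartheta\sum_Q\gamma(Q)^\vartheta\le N^\vartheta e^{CM},$$
since the last sum factorizes over the coordinates.

By (11), $\mathrm{Var}X_Q\le2\kappa\mu_Q$ and $\mathrm{Var}X_Q^0\le2\kappa\tau\mu_Q$. Let $H_Q=1/\max\{X_Q,1\}$. Chebyshev's inequality gives $\mathbb EH_Q^2\le\mathbb EH_Q\le C/\mu_Q$. Hence
$$\mathbb E[X_Q^0H_Q]\le\tau\mu_Q\,\mathbb EH_Q+\big(\mathrm{Var}X^0_Q\cdot\mathbb EH_Q^2\big)^{1/2}\le C\sqrt\tau.$$
This expectation is also at most $\tau\mu_Q$. Summing over the cubes gives $\mathbb E\sum_{i\in I_0}1/n_i\le\sqrt\tau N^\vartheta e^{CM}$.

Thus replacing the rows of $Y$ in $I_0$ by fresh independent samples from $\gamma$ changes $\mathbb EF$ by at most
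$$e^{CM}N^\vartheta\tau^{1/4}.\tag{13}$$
We call these fresh rows the *blanket*. From now on $Z$ has only the rows $1,\dots,N_1$.

*2) Passing to a finite alphabet.* Each $Y_i$ with $i\le N_1$ is obtained from $Z_i$ through the channel $\mathsf K_0=U_a=U_bU_{b^2}U_b$. We replace it by $\mathsf K_1=U_b\Lambda U_b$. Both channels preserve $\gamma$. Let $\mathsf k_0(z,y)$ and $\mathsf k_1(z,y)$ be their densities.

By (G1), $\|\nabla U_b\phi\|_2\le C\|\phi\|_2$. With operators acting on the first variable, this gives
$$\|\nabla_z\mathsf k_0\|_2+\|\nabla_z\mathsf k_1\|_2\le e^{CM},\qquad\|\nabla_z(\mathsf k_1-\mathsf k_0)\|_2\le C\|(\Lambda-U_{b^2})u_b\|_2.$$
Fix $r\in(2,1+1/b)$, so that $\|u_b\|_r\le e^{CM}$ by (9). Let $E(z)=\int|\Lambda-u_{b^2}|(z,z')\,d\gamma(z')\le2$. By Hölder's inequality,
$$|(\Lambda-U_{b^2})u_b(z,y)|\le E(z)^{1-1/r}\Big(\int(\Lambda+u_{b^2})(z,z')\,u_b(z',y)^r\,d\gamma(z')\Big)^{1/r}.$$
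The second factor has $L^r$ norm $2^{1/r}\|u_b\|_r$. Another use of Hölder's inequality, with Lemma 2, gives
$$\|\nabla_z(\mathsf k_1-\mathsf k_0)\|_2\le e^{CM}\|E\|_1^{1/2-1/r}\le e^{CM}L^{-\beta},\qquad\beta=\frac14-\frac1{2r}>0.$$

Change the channels one row at a time. The change at row $i$ is $\mathbb Ef_i(Z)$, where
$$f_i(z)=\int F(y)\,(\mathsf k_1-\mathsf k_0)(z_i,y_i)\prod_{j\le N_1,\,j\ne i}\mathsf k_{(j)}(z_j,y_j)\,d\gamma^{\otimes N}(y).$$
Here $\mathsf k_{(j)}$ is $\mathsf k_1$ for $j<i$ and $\mathsf k_0$ for $j>i$. Since both channels begin with $U_b$, the function $f_i$ is smooth with bounded derivatives.

If $Z_i$ is independent of the other rows, then $\mathbb Ef_i(Z)=0$, because both channels preserve $\gamma$. Let $Z^{i,t}$ be the field in which the correlations of row $i$ are multiplied by $t$. By (G2),
$$\mathbb Ef_i(Z)=\int_0^1\sum_{j\ne i}B_{ij}\,\mathbb E\,\nabla_i\cdot\nabla_jf_i(Z^{i,t})\,dt.$$

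Fix $z$, and put $\xi=\nabla_z(\mathsf k_1-\mathsf k_0)(z_i,\cdot)$ and $\zeta=\nabla_z\mathsf k_{(j)}(z_j,\cdot)$. Both have mean zero under $\gamma$. We have
$$\nabla_i\cdot\nabla_jf_i(z)=\mathbb E[F(Y)\,\xi(Y_i)\cdot\zeta(Y_j)],$$
where the rows of $Y$ are now independent and those in $I_0\cup\{i,j\}$ have law $\gamma$. By symmetry we may replace $\xi(Y_i)$ and $\zeta(Y_j)$ by averages over two disjoint groups of at least $N_0/2$ of these rows. Cauchy–Schwarz then bounds the expression by $2\|\xi\|_2\|\zeta\|_2/N_0$.

Every row of $Z^{i,t}$ has law $\gamma$, and $\sum_{i,j}|B_{ij}|\le2\kappa N$. By Cauchy–Schwarz once more, the total change in $\mathbb EF$ is at most
$$e^{CM}\tau^{-1}L^{-\beta}.\tag{14}$$

*3) Reducing to a smooth function of the letter counts.* Given $Z$, the rows $i\le N_1$ now receive independent letters $\ell_i$ with probability vectors $\psi(Z_i)$, where $\psi_\ell=U_bq_\ell$. A blanket row can be generated in the same way from a letter with law $p=(p_\ell)$. Given all the letters, the output rows are independent, and the law of each depends only on its letter. Therefore
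$$\mathbb EF=\mathbb E\,\Phi(\mathbf m),\qquad\mathbf m=\sum_{i\le N_1}\mathbf e_{\ell_i},\qquad\Phi(\mathbf m)=\mathbb E_{\mathbf m^0}F_0(\mathbf m+\mathbf m^0).$$
Here $\mathbf m^0\sim\mathrm{Mult}(N_0,p)$, and $F_0$ takes values in $[0,1]$ and does not depend on $R$.

The law of $\mathbf m^0+\mathbf e_\ell$ has density $\mathbf x\mapsto x_\ell/((N_0+1)p_\ell)$ with respect to $\mathrm{Mult}(N_0+1,p)$. So these two laws are within $\frac12(N_0p_\ell)^{-1/2}$ in total variation. Changing one letter thus changes $\Phi$ by at most $LN_0^{-1/2}$. As a function of
$$V=N^{-1/2}(\mathbf m-N_1p),$$
$\Phi$ is consequently $L^{3/2}\tau^{-1/2}$-Lipschitz.

Extend it to a function $\mathbb R^L\to[0,1]$ with the same Lipschitz constant, and convolve with $\mathcal N(0,\eta^2I_L)$, where $\eta=N^{-1/8}$. The result $\phi$ does not depend on $R$. It differs from $\Phi$ by at most $L^2\tau^{-1/2}\eta$, and its directional derivatives up to order three are at most $C\eta^{-3}$.

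*4) Gaussian approximation.* Write $V=V_1+V_2$, where
$$V_1=N^{-1/2}\sum_{i\le N_1}\big(\mathbf e_{\ell_i}-\psi(Z_i)\big),\qquad V_2=N^{-1/2}\sum_{i\le N_1}\big(\psi(Z_i)-p\big).$$
Given $Z$, the terms of $V_1$ are independent, centered and of norm at most $\sqrt{2/N}$. Lindeberg's replacement argument exchanges $V_1$ for a Gaussian vector with the same conditional covariance
$$\Xi=\frac1N\sum_{i\le N_1}\big(\mathrm{diag}\,\psi-\psi\psi^\top\big)(Z_i),$$
and changes $\mathbb E\phi(V)$ by at most $C\eta^{-3}N^{-1/2}$. By (11), each entry of $\Xi$ has variance at most $C/N$. Gaussian interpolation then replaces this vector by an independent $G_1\sim\mathcal N(0,\mathbb E\Xi)$, at cost $CL^2\eta^{-3}N^{-1/2}$. The law of $G_1$ does not depend on $R$.

For $V_2$ we use the second order Poincaré method [14]. By (G3), for smooth Lipschitz $\chi$,
$$\mathbb E[V_{2,\ell}\,\chi(V_2)]=\sum_{\ell'}\mathbb E[\Omega_{\ell\ell'}\,\partial_{\ell'}\chi(V_2)],$$
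where, with $\tilde Z$ an independent copy of $Z$,
$$\Omega_{\ell\ell'}=\frac1N\int_0^1\sum_{i,j\le N_1}B_{ij}\,\nabla\psi_\ell\big(tZ_i+\sqrt{1-t^2}\tilde Z_i\big)\cdot\nabla\psi_{\ell'}(Z_j)\,dt.$$
In particular $\mathbb E\Omega=\mathrm{Cov}(V_2)$.

Since $0\le q_\ell\le1$, we have $|\nabla\psi_\ell|+\|\nabla^2\psi_\ell\|\le C$. So the gradient of $\Omega_{\ell\ell'}$ in $Z_i$ or $\tilde Z_i$ has norm at most $CN^{-1}\sum_j|B_{ij}|$. The Poincaré inequality and $\||B|\|\le2\kappa$ give $\mathrm{Var}\,\Omega_{\ell\ell'}\le C/N$. For an independent $G_2\sim\mathcal N(0,\mathrm{Cov}(V_2))$,
$$\frac d{dt}\mathbb E\,\phi\big(G_1+\sqrt t\,V_2+\sqrt{1-t}\,G_2\big)=\frac12\sum_{\ell,\ell'}\mathbb E\big[(\Omega_{\ell\ell'}-\mathbb E\Omega_{\ell\ell'})\,\partial_{\ell\ell'}\phi\big].$$
This is at most $CL^2\eta^{-3}N^{-1/2}$ in absolute value. Altogether,
$$|\mathbb E\,\Phi(\mathbf m)-\mathbb E\,\phi(G_1+G_2)|\le CL^2\tau^{-1/2}N^{-1/8}.\tag{15}$$

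*5) Comparing the two Gaussian vectors.* By (10), $G_2$ has the law of $\sum_{\alpha\ne0}X_\alpha\hat\psi(\alpha)$, where the $X_\alpha\sim\mathcal N(0,v_{|\alpha|})$ are independent and
$$v_k=\frac1N\sum_{i,j\le N_1}(B_{ij})^k.$$
The Schur product theorem and $B\in\mathcal R_{2\kappa}$ give $1/(4\kappa)\le v_k\le2\kappa$. There are $\omega_k=\binom{M+k-1}k$ indices with $|\alpha|=k$, and $\sum_{k\ge0}\omega_kx^k=(1-x)^{-M}$.

Use primes for the quantities built from $R'$. By data processing and Pinsker's inequality,
$$|\mathbb E\phi(G_1+G_2)-\mathbb E\phi(G_1+G_2')|^2\le C\sum_{k\ge1}\omega_k(v_k-v_k')^2.$$
The off-diagonal entries of $B$ are at most $\rho=1-1/(2\kappa)$ in absolute value, and $\sum_{i\in I_0}\sum_j|B_{ij}|\le2\kappa N\sqrt\tau$. Hence
$$v_k=1-\tau+a^{-2k}s_k(R)+O(\sqrt\tau\rho^k).$$
With $\Delta=\Delta(R,R')$, it follows that
$$\sum_k\omega_k(v_k-v'_k)^2\le2\sum_k\omega_k\delta_k^2+e^{CM}\tau,\qquad\delta_k=\min\{(2\Delta\sqrt k)^k,\ C\rho^k\}.$$

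If $\Delta=0$, the sum on the right vanishes. Otherwise we may assume $M\Delta^2\le c_0$ for a small constant $c_0\le1/100$, since (7) is trivial if not. Put $k_1=1/(100\Delta^2)$. For $k\le k_1$,
$$\omega_k\delta_k^2\le\big(4e(M+k)\Delta^2\big)^k\le4e(M+k)\Delta^2\,2^{1-k}.$$
These terms sum to at most $CM\Delta^2$. If $c_0$ is small enough, the terms with $k>k_1$ sum to at most
$$C\rho^{k_1}(1-\rho)^{-M}\le C\rho^{k_1/2}\le C\Delta^2.$$

Combining this with (13)–(15), and taking the supremum over $F$, gives
$$\mathrm{TV}(\mathbb P_R,\mathbb P_{R'})\le C\sqrt M\Delta+e^{CM}\big(N^\vartheta\tau^{1/4}+\tau^{-1}L^{-\beta}+L^2\tau^{-1/2}N^{-1/8}\big).$$
Choose $L=\lceil N^{1/32}\rceil$, $N_0=\lceil N^{1-\beta/64}\rceil$ and $\vartheta=\beta/512$. The bracket is then $O(N^{-\beta/512})$. The condition $\tau\le1/2$ holds for large $N$, and bounded $N$ is covered by enlarging $C$. ∎

### D. Proof of Theorem 4

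On the infinite $d$-regular tree, the entry of $g(S)$ at distance $r$ is a linear functional $e_r(g)$. The map $g\mapsto(e_0,\dots,e_T)$ is triangular with nonzero diagonal, hence invertible. Put
$$\rho_r=e_r(g)/e_0(g),\qquad d_r=d(d-1)^{r-1},\qquad s_k(g)=\sum_{r=1}^Td_r\rho_r^k.$$
The row of $R$ at a node with an acyclic ball agrees with that of the tree, and every row has at most $C$ nonzero entries. So $|s_k(R)-s_k(g)|\le C\theta$ for all $k$. By (5), $\Delta(s(R),s(g))\le C/\sqrt M$.

Let $\hat g$ minimize $\Delta(\hat s,s(\cdot))$ over $\mathcal G$. The polynomial $g/e_0(g)$ is linear in $(1,\rho_1,\dots,\rho_T)$, and its value at $0$ lies in $[1/\kappa,\kappa]$. Hence $\|g-g'\|_\infty\le C\max_r|\rho_r-\rho_r'|$ for any two members $g,g'$ of $\mathcal G$. By Theorem 1 it remains to prove
$$\epsilon:=\max_r|\rho_r-\rho'_r|\le C\Delta(s(g),s(g')).\tag{16}$$

Suppose $\epsilon>0$, and let $\mu=\sum_rd_r(\delta_{\rho_r/\epsilon}-\delta_{\rho'_r/\epsilon})$. List the points in this sum as $x_1,\dots,x_{2T}$. For some $r$, the points $\rho_r/\epsilon$ and $\rho'_r/\epsilon$ are at distance one. Between them choose $x_*$ at distance at least $1/(4T)$ from $0$ and from every $x_i$. By reflection, assume $x_*>0$.

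Since $d\ge3$, distinct subsets of $\{d_r\}$ have distinct sums. Thus $\mu((x_*,\infty))$ is a nonzero integer. With $n=4T+1$, the residue theorem gives
$$1\le|\mu((x_*,\infty))|=\frac1{2\pi}\Big|\int_{\mathrm{Re}\,z=x_*}z^{-n}\int\frac{x^n}{z-x}\,d\mu(x)\,dz\Big|.$$
Let $P(z)=\prod_i(z-x_i)$. On the support of $\mu$,
$$\frac1{z-x}=\frac{P(z)-P(x)}{(z-x)P(z)},$$
which is a polynomial in $x$ of degree below $2T$. On the line of integration, $|z|\ge1/(4T)$ and $1+|x_i|\le C|z||z-x_i|$. So the coefficients of this polynomial are at most
$$C|z|^{2T-1}\prod_i\frac{1+|x_i|}{|z-x_i|}\le C|z|^{4T-1}.$$
The integral of $|z|^{-2}$ along the line is at most $4\pi T$. Therefore $|\int x^kd\mu|\ge c$ for some $k\in[n,6T]$. This says $|s_k(g)-s_k(g')|\ge c\epsilon^k$, which proves (16).

For the lower bound take $g_\pm=(1\pm\epsilon x)^2$, a low pass and a high pass spectrum. For small $\epsilon$ both lie in $\mathcal G$, and $\||R_\pm-I|\|\le C\epsilon$. Hence $|s_k(R_\pm)|\le(C\epsilon)^k$ and $\Delta(R_+,R_-)\le C\epsilon$, while $\|g_+-g_-\|_\infty=4\epsilon$. Apply Theorem 2 with $\epsilon=c/\sqrt M$. ∎

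### E. Proof of Theorem 5

A *type* $\omega$ is a finite rooted tree of depth at most $2T+1$, with root $o$ and a marked node $j$ at depth between $1$ and $T$. It determines $g(S)_{oj}$, $g(S)_{oo}$ and $g(S)_{jj}$ as linear functionals $\alpha_\omega,\beta_\omega,\beta'_\omega$ of $g$, each bounded by $\|g\|_\infty$. Put $\rho_\omega=\alpha_\omega/\sqrt{\beta_\omega\beta'_\omega}$.

Let $\pi_d(\omega)$ be the expected number of nodes of type $\omega$ in the Poisson$(d)$ Galton–Watson tree. Let $s(g)$ be the moment sequence of
$$\nu_{g,d}=\sum_\omega\pi_d(\omega)\,\delta_{\rho_\omega(g)}.$$

The block model converges locally in probability to this tree [15, Ch. 3], so the frequency of each type converges to $\pi_d(\omega)$. The expected number of ordered pairs of distinct nodes within distance $T$ is at most $N\sum_{r=1}^Td^r=N\sum_\omega\pi_d(\omega)$, so no mass escapes. Hence $s_k(R)\to s_k(g)$ in probability for each $k$, uniformly in $g$. The terms of (4) with $k>k_0$ are at most $2\kappa/\sqrt{k_0}$. It follows that $\sup_g\Delta(s(R),s(g))\to0$ in probability, and that $g\mapsto s(g)$ is continuous for $\Delta$.

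Let $\hat g$ minimize $\Delta(\hat s,s(\cdot))$. By Theorem 1 and the compactness of $\mathcal G$, it suffices to show that $g\mapsto s(g)$ is injective for all but countably many $d$.

*1) The level sets $E(g,x)=\{\omega:\rho_\omega(g)=x\}$, $x\ne0$, form a countable family.* The equation $\rho_\omega(g)^2=x^2$ says that the vector $(\alpha_\omega\otimes\alpha_\omega,\beta_\omega\otimes\beta'_\omega)$ lies in a certain hyperplane of a finite dimensional space. Its solutions are therefore exactly the types whose vectors lie in the span of the vectors of some finite set of types. There are countably many such solution sets. On the solution set, $|\alpha_\omega(g)|\ge|x|/\kappa$. So the signs of the $\alpha_\omega(g)$ there agree with those for one nearby polynomial with rational coefficients. This leaves countably many choices for $E(g,x)$.

*2) Changing the mean degree.* Each $\pi_d(\omega)$ equals $c_\omega d^{\,k}e^{-k'd}$, with $k,k'$ at most the size of the tree. The size of a Poisson tree of bounded depth has all exponential moments. Hence $d\mapsto\pi_d(E)$ is entire for every set $E$ of types.

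Let $\mathcal D$ collect the positive zeros of those functions $\pi_d(E)-\pi_d(E')$ that do not vanish identically, where $E,E'$ range over the level sets. This set is countable. Suppose $d\notin\mathcal D$ and $s(g)=s(g')$. Then $\nu_{g,d}=\nu_{g',d}$ away from zero, so $\pi_d(E(g,x))=\pi_d(E(g',x))$ for all $x\ne0$. By the choice of $\mathcal D$, these identities hold for *every* mean degree.

*3) Letting the mean degree grow.* As $d\to\infty$, all degrees within depth $2T$ are $(1+o(1))d$, outside an event whose probability decays faster than any power of $d$. There are then $(1+o(1))d^r$ nodes at depth $r$. For each of them, $(S^r)_{oj}=(1+o(1))d^{-r}$ and $(S^t)_{oj}=O(d^{-(t+r)/2})$ for $t>r$. The diagonal entries of $g(S)$ tend to $g_0=1$. So these nodes have correlation $(g_r+o(1))d^{-r}$ with the root.

For continuous $\chi$ with compact support in $\mathbb R\setminus\{0\}$, we obtain
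$$d^{-r}\int\chi(d^rx)\,d\nu_{g,d}(x)\to\chi(g_r).$$
The exceptional event contributes $o(1)$ by Cauchy–Schwarz. Hence $g_r=g_r'$ for $r=1,\dots,T$. ∎

### F. Proof of Theorem 6

Here $g(x)=\sigma^2+\sum_t(t+1)\alpha^tx^t$, and Proposition 1 applies. Let $R$ come from a graph with no negative edge, so that $\nu_R$ is supported on $[0,1]$. Let $R'$ come from a graph with at least $\epsilon N$ negative edges.

A closed walk shorter than the girth traverses every edge an even number of times. So every walk of length below $\ell_0-1$ between the ends of a negative edge $ij$ has negative weight. By (8), $g(S)_{ij}\le-2\alpha/d+\alpha/d$. Thus $R'_{ij}\le-c_1$, where $c_1=\alpha/(d\,g(1))$.

Let $P(x)=x(1-x)^k$ with $k=\lceil C\log(1/\epsilon)\rceil$. Then $\int P\,d\nu_R\ge0$. If $C$ is large enough,
$$\int P\,d\nu_{R'}\le\kappa-2\epsilon c_1(1+c_1)^k\le-(1+c_1/2)^{k+1}.$$
Writing $\Delta=\Delta(R,R')$ and expanding $P$, we get
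$$(1+c_1/2)^{k+1}\le\sum_{j=0}^k\binom kj\big(\Delta\sqrt{k+1}\big)^{j+1}\le\big(1+\Delta\sqrt{k+1}\big)^{k+1}.$$
Hence $\Delta^{-2}\le C\log(1/\epsilon)$, and Theorem 3 gives the upper bound when $\epsilon\ge N^{-c}$. For smaller $\epsilon$, a sample of size $O(\log N)=O(\log(1/\epsilon))$ estimates every correlation to within $c_1/3$ from the signs, which suffices.

For the lower bound, take a matching with $\lceil\epsilon N\rceil$ edges, all positive under one hypothesis and all negative under the other. Then $|s_k(R)-s_k(R')|\le8\epsilon$ for all $k$. By (5), $\Delta^{-2}\ge c\log(1/\epsilon)$, and Theorem 3 applies. ∎
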